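# Multi-objective Convex Polynomial Optimization over an LMI Constraint: Exact Semidefinite Programs with Blocks of Order $O((\log\log d)^4)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiao, Lee, Ogata and Tanaka find efficient solutions of multi-objective problems over a linear matrix inequality (LMI) by semidefinite programming, assuming SOS-convex objectives and a constraint qualification. For $n$ variables and even degree $d$, their programs contain a block of order $\binom{n+d/2}{n}$. We prove that the epigraph of every convex polynomial of degree at most $d$ is a projection of a set defined by finitely many LMIs of order $O((\log\log d)^4)$, with an absolute implied constant. Hence the $\epsilon$-constraint and hybrid scalarizations of arbitrary convex polynomial objectives have exact semidefinite reformulations in which all blocks, other than the given LMI, have this order. No constraint qualification is needed for exactness or for recovering solutions. Under the closed cone qualification, a finite optimal value is also attained by a dual with the same block bound. The number of blocks depends on the objectives and is not estimated.

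## 1. Introduction

We study the problem
$$\operatorname{Min}_{\mathbb R^p_+}\ (f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad F(x):=A_0+\sum_{i=1}^n x_iA_i\succeq0. \tag{1.1}$$
The $f_j$ are convex polynomials of degree at most $d$, and the $A_i$ are symmetric matrices. We assume that $K=\{x:F(x)\succeq0\}$ is nonempty.

**Definition 1.1.** A point $\bar x\in K$ is *efficient* if no $x\in K$ satisfies $f_j(x)\le f_j(\bar x)$ for all $j$ with one inequality strict.

The $\epsilon$-constraint method and the hybrid method lead, respectively, to
$$\inf\{f_j(x):x\in K,\ f_k(x)\le\epsilon_k\ (k\ne j)\}, \tag{1.2}$$
$$\inf\Big\{\sum_k\lambda_kf_k(x):x\in K,\ f_k(x)\le f_k(z)\ (k=1,\dots,p)\Big\}, \tag{1.3}$$
where $z\in K$ and all $\lambda_k>0$. Jiao, Lee, Ogata and Tanaka [9, Theorems 3.5, 3.7, 3.17, 3.19] solve each by one semidefinite program (SDP), provided that the $f_j$ are SOS-convex and a certain cone is closed.

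This leaves two difficulties. Convex polynomials need not be SOS-convex [2]. Also, the moment matrix has order $\binom{n+d/2}{n}$, and Averkov [3] showed that the underlying cone of sums of squares has no representation with smaller blocks. Theorem 3.10 below removes both difficulties: convexity suffices, and blocks of order $O((\log\log d)^4)$ suffice in any number of variables. This order is asymptotically smaller than every positive power of $\log d$.

The closest earlier results are the following. Helton and Nie [8] and Lasserre [10] obtained exact representations under SOS-convexity, and [8] also treats positive curvature. Scheiderer showed that blocks of order two suffice for closed convex semialgebraic sets in the plane [14], and for compact ones with Nash-smooth, positively curved boundary [15]. General convex semialgebraic sets may have no semidefinite representation [13]. For convex polynomial objectives, Lee, Sisarat and Jiao [11] use a hierarchy of SDPs that converges finitely under additional assumptions; see also [7].

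Our proof builds on several known ideas. The use of positive maps between real closed fields comes from Bodirsky, Kummer and Thom [6] and is dual to Scheiderer's tensor evaluation [14]. The reduction to weighted homogeneous polynomials uses Schulz's normal form [16] and adapts the weighted blow-ups of Abramovich, Temkin and Włodarczyk [1]. We also use the sparse Positivstellensatz of Averkov and Scheiderer [4]. The doubly logarithmic bound comes from a new Harnack-type inequality along weighted dilation orbits, Proposition 3.4.

Section 2 collects the tools. Section 3 proves the representation theorem and applies it to (1.2) and (1.3). Section 4 concludes.

## 2. Preliminaries

Following [3], we write $\operatorname{sxdeg}S\le m$ if $S$ is a projection of a set defined by finitely many LMIs of order at most $m$. We put
$$D_g(x,y)=g(x)-g(y)-\nabla g(y)\cdot(x-y).$$

**Lemma 2.1** ([14, Corollary 1.9]). *If $\operatorname{sxdeg}S\le m$ with $m\ge1$, the same bound holds for the cone of affine functions that are nonnegative on $S$.*

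**Lemma 2.2** ([4, Theorem 3.9]). *A polynomial in $z$ with at most $2m$ terms that is nonnegative on $[0,\infty)$ is a finite sum of terms $z^iq(z)^2$ with $\deg q<m$.*

**Definition 2.3.** A *model* is a convex polynomial $g$, positive off the origin, with $g(\rho^Wx)=\rho g(x)$ for $\rho>0$. Here $W=\operatorname{diag}(w_i)$, and the *orders* $m_i=1/w_i$ are even integers with $2\le m_1\le m_2\le\dots\le d$. The *weight* of $x^\alpha$ is $w\cdot\alpha$.

**Lemma 2.4** (cf. [16]). *Let $\varphi$ be convex, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$.*

*(a) If $\varphi$ is an analytic germ vanishing to order at most $d$ on every line through $0$, then in suitable linear coordinates it is a model plus terms of weight $>1$.*

*(b) If $\varphi$ is a polynomial of degree at most $d$ vanishing identically on no line through $0$, then in suitable linear coordinates it is a model plus terms of weight $<1$.*

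*Proof.* (a) By convexity, the sets $V_j=\{h:\varphi(\tau h)=O(\tau^{j+1})\text{ as }\tau\to0\}$ are subspaces. Take any basis adapted to this flag, and let $m_i$ be the order of $\varphi$ along the $i$th vector. Convexity gives $\varphi(u)=O(\sum|u_i|^{m_i})$. Hence $g_0(u)=\lim_{\rho\to0}\rho^{-1}\varphi(\rho^Wu)$ is a nonnegative convex polynomial of weight $1$. Its zero set is convex and algebraic, so it is a subspace, and it is $W$-invariant. An eigenvector in it with eigenvalue $1/j$ would lie in $V_j$, contrary to the choice of basis.

(b) Argue in the same way with $\rho\to\infty$ and the subspaces $\{h:\deg_\tau\varphi(\tau h)\le j\}$. □

Let $R_1,R\supseteq\mathbb R$ be real closed fields. An $\mathbb R$-linear map $L:R_1\to R$ with $L1=1$ is *$m$-positive* if $(L(a_ia_j))\succeq0$ for all $a_1,\dots,a_m\in R_1$.

**Lemma 2.5** (cf. [6, 14]). *Let $m\ge2$ and let $f\ge0$ be a convex polynomial. If $f(Lx)\le Lf(x)$ for all $m$-positive $L$ and all $x\in R_1^n$, then $\operatorname{sxdeg}(\operatorname{epi}f)\le m$.*

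*Proof.* Let $\Phi$ be a finite set of semialgebraic functions containing $1,x_1,\dots,x_n,\sqrt f$. Consider the linear functionals $\Lambda$ on $\operatorname{span}(\Phi\Phi)$ with $\Lambda1=1$ for which all principal submatrices of $(\Lambda(\phi\psi))_{\phi,\psi\in\Phi}$ of order at most $m$ are positive semidefinite. The pairs $(\Lambda x,t)$ with $t\ge\Lambda f$ form a set that contains $\operatorname{epi}f$ and has $\operatorname{sxdeg}\le m$. Suppose the inclusion is strict for every $\Phi$.

Partition $\mathbb R^n$ into cells $A$ according to the signs of the members of $\Phi$. Take $\Lambda$ with $f(\Lambda x)>\Lambda f$ for the larger set that includes all $1_A\phi$. If $\Lambda1_A=0$, then $\Lambda(1_Ax)=0$ and $\Lambda(1_Af)\ge0$. By convexity, some cell $A=A_\Phi$ therefore gives a functional $\Lambda_\Phi=\Lambda(1_A\,\cdot)/\Lambda1_A$ that also violates the inequality.

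Take an ultrafilter on the family of all $\Phi$ that contains each set $\{\Phi:\phi\in\Phi\}$. The $\Lambda_\Phi$ induce a map $L$ from the semialgebraic functions to an ultrapower $R$ of $\mathbb R$. The semialgebraic sets containing almost all $A_\Phi$ form an ultrafilter. The map $L$ factors through the field $R_1$ of germs along it, which is real closed [5, Chapter 7]. Thus $L$ is $m$-positive and $f(Lx)>Lf$, a contradiction. □

We need some rules for computing with an $m$-positive $L$, where $m\ge4$. Extend $L$ to $R_1\otimes_{\mathbb R}R$ by $R$-linearity. Unprimed variables lie in $R_1$, primed variables lie in $R$, and $\delta a=a-a'$. The symbols $O,\lesssim,\asymp$ refer to real constants, and $a=o(b)$ means $|a|\le\varepsilon b$ for every real $\varepsilon>0$.

A bounded element $a$ has a real residue $\bar a$. So does a *bounded tensor* $e$, meaning a finite sum of products of bounded elements. For a tensor $X$ of rank at most two, put $\|X\|^2=L(X^2)$; for vectors, sum over the components. Positive elements of $R_1$ are squares, so Cauchy–Schwarz gives, for such $X,Y$,
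$$|L(XY)|\le\|X\|\|Y\|,\qquad L(eXY)=\bar e\,L(XY)+o(\|X\|\|Y\|). \tag{2.1}$$

*Taylor's formula.* Let $\theta,\theta'$ be infinitesimal vectors. Let $\mathfrak J$ be the ideal of bounded tensors generated by the increments $\phi(\theta)-\phi(\theta')$ of Nash germs $\phi$. Any such germ lies in a finitely generated étale $\mathbb R[\theta]$-algebra of Nash germs [5, Chapter 8]. Hence Taylor's formula of order $i$ holds modulo $\mathfrak J^{i+1}$. Generators $\psi$ of this algebra satisfy $\delta\psi=E_1\delta\theta+E_2\delta\psi$ with bounded matrices $E_i$ and $\bar E_2=0$. By (2.1), $\|\delta\phi\|\lesssim\|\delta\theta\|$. Thus $L$ is $O(\|\delta\theta\|^2)$ on elements of $\mathfrak J^2$, and $o(\|\delta\theta\|^2)$ on their multiples by bounded tensors of residue zero.

*Powers.* For $r,r'>0$ and an even integer $N$, put
$$\rho=r/r',\qquad z=\rho^{1/N},\qquad\lambda=z-1,\qquad V=\|\sqrt\rho-1\|^2.$$
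Factoring $\sqrt\rho-1$ shows that $V\asymp\sum_{j=0}^{N-2}L(\lambda^2z^j)$. For $e\in[0,1]\cap N^{-1}\mathbb Z$,
$$\rho^e-1=Ne\lambda+\lambda^2\cdot(\text{a polynomial in $z$ of degree}\le N-2). \tag{2.2}$$
Hence $L\rho^e=1+O(\sqrt V+V)$. Similarly $\|\rho^e-1\|^2\lesssim V$ for $e\le1/2$. Lemma 2.2, applied to $e\rho+1-e-\rho^e$ with $r'=Lr$, gives $L(r^e)\le(Lr)^e$. Finally, if $r,r'$ are infinitesimal, factoring out $\delta(r^{1/N})$ gives
$$\|\delta(r^{e_2})\|=o(\|\delta(r^{e_1})\|)\qquad(0<e_1<e_2\text{ rational}). \tag{2.3}$$

## 3. Main results: solving problem (1.1) with small blocks

We may assume that $d$ exceeds a large absolute constant. In Sections 3.1 and 3.2, $C$ and $c$ denote positive absolute constants that may change from line to line, and
$$\Delta=\log\log d,\quad Q=(\log d)^3,\quad J=\lceil\log_2\log d\rceil,\quad N(\tau,S)=\max\Big\{1,\frac{|\tau|}S,\frac S{\operatorname{Re}\tau}\Big\}.$$

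We use Bernstein's lemma and the two-constants theorem [12]. In particular, let a subharmonic function on a half-disc of radius $R$ be at most $A_0\ge0$ on the diameter and at most $A_1\ge0$ on the arc. Then it is at most $A_0+CA_1y/R$ at distance $y$ from the centre.

### 3.1. Growth along dilation orbits

Fix a model $g$, and put $B=\{g\le1\}$ and $B_0=B\cap(-B)$. Then $e^{-tW}B=\{g\le e^{-t}\}$, and $g(e^{\tau W}Z)=e^\tau g(Z)$ for complex $\tau,Z$.

Let $Y_D$ be spanned by the coordinate vectors with $w_i\ge1/D$. On each translate of $Y_D$, the degree of $g$ is at most $D$. Bernstein's lemma gives
$$g(x-\eta y)\le e^{2D\sqrt\eta}\max\{g(x),g(x+y)\}\qquad(y\in Y_D,\ \eta\ge0). \tag{3.1}$$
For a symmetric convex body $U\subset Y_D$, extend its norm to complex vectors by $|Z|_U=\max_{|\alpha|=1}|\operatorname{Re}\alpha Z|_U$. If $g\le A$ on $x+U$, the same lemma gives
$$|g(x+Z)|\le Ae^{D\eta}\ \text{ if }|Z|_U\le\eta/2\le1/2,\qquad|g(x+Z)|\le A\,(C+C|Z|_U)^{2D}\ \text{ always}. \tag{3.2}$$
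From (3.1) with $D=d$ and convexity,
$$-B\subset Cd^2B,\qquad x+cd^{-2}B\subset B\quad\text{if }g(x)\le1/e. \tag{3.3}$$

The first lemma bounds the imaginary powers of the dilation, globally and then on slices of $B$.

**Lemma 3.1.** *Let $y\in\mathbb R$.*

*(a) $|e^{iyW}Z|_{B_0}\le Cd^2|Z|_{B_0}$.*

*(b) Let $g(x_0)\le1/e$, $0<\sigma\le D$, $S>0$ and $S\ge Q|y|D/\sigma$. Suppose that $x\in Y_D$ and $e^{-tW}x_0\pm x\in B$ for $0\le t\le S$. Then*
$$e^{-(S/2+\sigma)W}x_0+\operatorname{Re}\big(\alpha e^{-(\sigma+iy)W}x\big)\in B\qquad\text{for }|\alpha|\le c\,(\sigma/(JD))^2.$$

*Proof.* Both parts use one observation. Let $q$ be a polynomial with $|q(e^{\pm iyW}Z)|\le A$ for $|Z|_U\le\eta/2$. Let $x\in U$ and $|e^{\pm2iyW}x|_U\le\Lambda$, where $\Lambda\ge1$. Then
$$|q(\alpha e^{iyW}x+\beta e^{-iyW}x)|\le A$$
if one of $|\alpha|,|\beta|$ is at most $\eta/4$ and the other is at most $\eta/(4\Lambda)$. Substitute $(\alpha\zeta,\beta/\zeta)$ and use the maximum principle on an annulus. The same bound follows for $|\alpha|,|\beta|\le\eta/(4\sqrt\Lambda)$. Thus
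$$|q(\operatorname{Re}(\alpha e^{iyW}x))|\le A\qquad\text{for }|\alpha|\le\eta/(2\sqrt\Lambda). \tag{3.4}$$

(a) By (3.2) and Schwarz's lemma, $|g(e^{iyW}Z)|=|g(Z)|\le1$ for $|Z|_{B_0}\le c/d$. The supremum $\Lambda$ of $|e^{iyW}x|_{B_0}$ over all $y$ and $x\in B_0$ is finite. By (3.4), $\Lambda\le Cd\sqrt\Lambda$.

(b) Put $\eta=\sigma/(2JD)$. For $0\le j\le J$, define
$$I_j=\Big[\frac{jS}{2J},S-\frac{jS}{2J}\Big],\qquad U_j=\{x\in Y_D:g(e^{-tW}x_0\pm x)\le e^{j\sigma/J}\text{ for all }t\in I_j\}.$$
These bodies increase with $j$. Let $\Lambda_j(y)=\max\{1,\sup_{x\in U_0}|e^{iyW}x|_{U_j}\}$. By (3.3), $U_0\supset cd^{-2}B_0\cap Y_D$, while $U_0$ and $e^{-\sigma W}U_j$ lie in $Cd^2B_0$. Hence (a) gives $\Lambda_0\le d^C$.

For $|Z|_{U_j}\le\eta/2$, consider the subharmonic function of $\tau=t+iy'$ given by
$$\log|e^{-\tau}g(x_0+e^{\tau W}Z)|=\log|g(e^{-tW}x_0+e^{iy'W}Z)|.$$
By (3.2), it is at most $j\sigma/J+D\eta$ on $I_j$. It is at most $\sigma+CD\log d$ for all $t\ge0$: apply $e^{-\sigma W}$ to the argument and use (a), (3.2) and (3.3).

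Now use half-discs of radius $S/(2J)$. For $t\in I_{j+1}$ and $|y'|\le2^J|y|$, the function is at most
$$j\sigma/J+D\eta+C2^J|y|JD(\log d)/S\le(j+1)\sigma/J.$$
Therefore (3.4) gives $\Lambda_{j+1}(y')\le(2/\eta)\sqrt{\Lambda_j(2y')}$. After $J$ steps,
$$\Lambda_J(\pm y)\le4\eta^{-2}d^{C2^{-J}}\le C\eta^{-2}.$$
Since $I_J=\{S/2\}$, applying $e^{-\sigma W}$ proves (b). □

Fix $v\in B$. Let $\ell(x)=\ell_0+\ell_1\cdot x$ range over the nonzero affine functions that are nonnegative on $B$. For a function $E$ of $w\in\{0,w_1,w_2,\dots\}$, put
$$\ell[E]=\ell_0E(0)+\ell_1\cdot E(W)v.$$
For real $E$, write $E\succcurlyeq0$ if all $\ell[E]\ge0$. When $E(0)=1$, this means $E(W)v\in B$. Multiplication by $e^{-tw}$, $t\ge0$, preserves this relation.

If $b$ is the Laplace transform of a nonzero positive measure with compact support in $(0,\infty)$, put
$$\|E\|_b=\sup_\ell|\ell[E]|/\ell[b].$$
Note that $\|E\|_b\le\|E\|_{b'}\|b'\|_b$. Set $\beta_S(w)=S^{-1}\int_S^{2S}e^{-tw}dt$, and let $\gamma\ge1$ be the least number such that
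$$\|e^{-\tau w}\|_{\beta_S}\le(QN(\tau,S))^\gamma\qquad(S\ge1,\ \operatorname{Re}\tau\ge1). \tag{3.5}$$
By (3.3) and Lemma 3.1(a), the left side is at most $d^C$. Hence $\gamma\le\log d$. We shall show that (3.5) improves itself to $\gamma=O(\Delta)$.

Fix a real cutoff $\chi$ of Gevrey class two, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Fourier inversion gives $\chi(x)=\int\phi(y)e^{-(1+iy)x}dy$ with $|\phi(y)|\le Ce^{-c\sqrt{|y|}}$.

**Lemma 3.2.** *Let $t_1,\dots,t_\nu\in(0,T]$ be distinct, $t\in[0,T]$ and $T'\ge\max\{4T,2\}$. Let $c_i$ be the Lagrange coefficients for evaluation at $t$ from these nodes, and put*
$$R=e^{-tw}-\sum c_ie^{-t_iw},\qquad\varepsilon=(4T/T')^\nu Q^{2\gamma}.$$

*(a) $\|e^{-\tau w}R\chi(T'w)\|_{\beta_{T'}}\le\varepsilon$ if $\operatorname{Re}\tau\ge0$ and $|\tau|\le T'$.*

*(b) If $b\succcurlyeq\sum e^{-t_iw}$ and $0<\sigma\le T'$, then*
$$\|e^{-(t+\sigma)w}\|_{e^{-\sigma w}b}\le5(T'/\sigma)^2\big(\max|c_i|+\varepsilon\|\beta_{T'}\|_b\big).$$
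*The last summand may be omitted if $T'\ge2d$.*

*Proof.* (a) By (3.5), the function $z\mapsto\ell[e^{-(z+\tau+(1+iy)T')w}]/\ell[\beta_{T'}]$ is bounded by $(Q(3+|y|))^\gamma$ on $|z|\le T'/2$. By Cauchy's estimate, its interpolation error at $t$ is at most $(4T/T')^\nu$ times this bound. Integrate against $\phi$, and note that
$$\int|\phi(y)|(3+|y|)^\gamma dy\le(C\gamma)^{2\gamma}\le Q^\gamma.$$

(b) Let $A$ be the sum in parentheses and put $Z=R(1-\chi(T'w))$. By (a), $\|e^{-tw}-Z\|_b\le A$, so $Ab+Z\succcurlyeq0$. Moreover, $Z(0)=0$ and $Z(W)v\in Y_{T'}$. With $\eta=(\sigma/(2T'))^2$, inequality (3.1) gives $e^{-\sigma w}(Ab-\eta Z)\succcurlyeq0$. Hence
$$0\preccurlyeq e^{-(t+\sigma)w}\preccurlyeq A(1+1/\eta)e^{-\sigma w}b.$$
If $T'\ge2d$, then $R\chi(T'w)$ vanishes at $0$ and at every $w_i$. □

Put $Q_1=Q^{C_1}$, where $C_1\ge1$ will be chosen in Proposition 3.4. Until then, the constants $C$ do not depend on $C_1$.

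**Lemma 3.3.** *There is an integer $k\ge2$ with $\gamma/C_1\le k\le C(\Delta+\gamma/C_1)$ for which the following hold.*

*(a) Let $X\ge Q_1$, let $1/4\le t_1<\dots<t_k\le Xt_1$ have gaps at least $t_1/Q$, and put $b=\sum e^{-t_iw}$. Then $\|e^{-tw}\|_b\le X^k$ for $t_1\le t\le Xt_1$.*

*(b) $\|e^{-tw}\|_{\beta_S}\le Q_1^2(CN(t,S))^{4k}$ for $t,S\ge1/2$.*

*Proof.* (a) Put $\sigma=t_1/(2J)$, $X_j=X^{2^j}$ and
$$h_j=\sup\{\|e^{-tw}\|_{e^{j\sigma w}b}:t_1-j\sigma\le t\le X_jt_1\}.$$
Apply Lemma 3.2(b) to $\nu$ of the nodes $t_i-(j+1)\sigma$, with $T=X_jt_1$ and $T'=X_j^2t_1/2$. This gives
$$h_j\le5J^2X_j^4\big((QX_j)^\nu+(8/X_j)^\nu Q^{2\gamma}h_{j+1}\big).$$
The last term is absent for $j=J-1$.

Start with $e_J=0$ and take $\nu=\lfloor e_{j+1}\rfloor+1$ at step $j$. Descending induction gives $h_j\le X_j^5Q^{2\gamma}(QX_j)^\nu\le X_j^{e_j}$, where
$$e_j=(e_{j+1}+1)(1+2^{-j})+5+2^{1-j}\gamma/C_1.$$
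Since $\prod(1+2^{-j})$ converges, all $e_j$ are at most $C(\Delta+\gamma/C_1)$. Take $k=\lfloor e_0\rfloor+1$.

(b) Put $\sigma=\min\{t,S\}/2$, $T=\max\{t,2S\}$ and $T'=Q_1T$. For $0\le\vartheta<1$, apply Lemma 3.2(b) at $t-\sigma$ with the $3k$ nodes
$$S\big(1+(i+\vartheta)/(3k)\big)-\sigma,\qquad0\le i<3k,$$
taking $b$ to be the sum of their exponentials. The nodes are equally spaced, so $|c_i|\le(CT/S)^{3k}$. By (a), the other summand is at most
$$(4/Q_1)^{3k}Q^{2\gamma}(4Q_1T/S)^k\le(CT/S)^k.$$
Average the resulting order inequality over $\vartheta$. □

**Proposition 3.4.** *There is an integer $k\le C\Delta$ such that each function $h(\tau)=\ell(e^{-\tau W}v)$ has the following properties.*

*(i) $|h(\tau)|\le(QN(\tau,S))^k\max_{[S,2S]}h$ for $S\ge1$ and $\operatorname{Re}\tau\ge1$.*

*(ii) If $1\le t_1<\dots<t_k\le T$ have gaps at least $t_1$, then $h(t)\le(Q^CT/t_1)^k\sum h(t_i)$ on $[t_1,T]$.*

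*(iii) $h(t')\le d^Ch(t)$ for $t\ge1$ and $t'\ge0$.*

*Proof.* Part (iii) follows from (3.3). By (3.5) and Lemma 3.3(a), it remains to prove $\gamma=O(\Delta)$ for an absolute choice of $C_1$.

Let $k$ be as in Lemma 3.3, let $\operatorname{Re}\tau\ge1$, and put $N=|\tau|/\operatorname{Re}\tau$. Call a quantity *moderate* if it is at most $2^{C\gamma}Q_1^C(QN)^{Ck}$. Set
$$\sigma=\tfrac12\operatorname{Re}\tau,\quad\nu=\lceil2\gamma\rceil,\quad S_1=Q|\tau|,\quad D=Q^3|\tau|,\quad S=Q^5N|\tau|.$$
By Lemma 3.3(b), the norms $\|\cdot\|_{\beta_T}$ with $|\tau|\le T\le2S$ agree up to moderate factors.

The function $R=(1-e^{-S_1w})^\nu$ is the interpolation remainder at $0$ for the nodes $S_1,\dots,\nu S_1$. Write
$$e^{-\tau w}=e^{-\tau w}(1-R)+e^{-\tau w}R\chi(Dw)+e^{-\tau w}R(1-\chi(Dw)).$$
We show that each term has moderate norm.

The first is a combination of the functions $e^{-(jS_1+\tau)w}$, $1\le j\le\nu$, whose coefficients have absolute sum at most $2^\nu$. On the disc $|z-jS_1|\le S_1/2$, (3.5) gives $\|e^{-zw}\|_{\beta_{S_1}}\le Q^{3\gamma}$. On its real diameter, the norm is moderate by Lemma 3.3(b). Apply the two-constants theorem for each $\ell$. Passing to $jS_1+\tau$ costs only a factor $Q^{C\gamma/Q}\le C$.

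The second term has $\beta_D$-norm at most $(4\nu/Q^2)^\nu Q^{2\gamma}\le1$, by Lemma 3.2(a).

For the third, put $Z=e^{-\sigma w}R(1-\chi(Dw))$. Lemmas 3.2(a) and 3.3(b) show that $\|Z\|_{\beta_{2S}}$ is moderate. Let $b=(3S)^{-1}\int_S^{4S}e^{-tw}dt$. For $0\le t\le S$ we have $e^{-tw}b\succcurlyeq\frac23\beta_{2S}$. Hence Lemma 3.1(b) applies with $x_0=b(W)v$, $y=\operatorname{Im}\tau$, and $x$ equal to $Z(W)v$ divided by a moderate number. It shows that the third term has moderate norm relative to $b'=e^{-(S/2+\sigma)w}b$. Finally, $\|b'\|_{\beta_{|\tau|}}$ is moderate by Lemma 3.3(b).

Thus $\|e^{-\tau w}\|_{\beta_{|\tau|}}$ is moderate. For any $T\ge1$ we have $N\le N(\tau,T)^2$, and Lemma 3.3(b) compares $\beta_{|\tau|}$ with $\beta_T$. By minimality of $\gamma$,
$$\gamma\le C\gamma/\log Q+CC_1+C(\Delta+\gamma/C_1).$$
Choose $C_1$ large, and then $d$ large, to absorb the terms containing $\gamma$. □

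### 3.2. Jensen's inequality along an orbit

Let $g$ be a model, let $v,v'\ne0$, and put $\kappa(s)=D_g(e^{-sW}v,v')\ge0$. This is a positive multiple of $e^{-s}$ plus a combination of functions $e^{-ws}$ with $0\le w\le1/2$. Its constant term $D_g(0,v')$ is positive, because a coercive convex polynomial is strictly convex. After translating $s$ and scaling $g$, we can therefore assume that
$$\kappa(s)=e^{-s}+\varphi(s),\qquad|\varphi(s)|\le e^{-s}/2\ \text{ for }s\le1,\text{ with equality at }s=1. \tag{3.6}$$
Put
$$a(T)=\max_{[T,3T]}\kappa,\qquad\psi(s)=\frac{4s}{(1+s)^2}.$$
Then $\inf_{T>0}a(T)>0$. The letter $H$ stands for $e^{C\Delta^2}$, with varying $C$.

**Lemma 3.5.** *For $\operatorname{Re}\tau>0$ and $T>0$,*
$$|\kappa(\tau)|\le H(1+|\tau|)^{C\Delta},\qquad|\kappa(\tau)|\le HN(\tau,T)^{C\Delta}a(T). \tag{3.7}$$
*There is also an integer $q$ with $\Delta^4\le q\le C\Delta^4$ such that*
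$$\kappa(s)\ge e^{-q}a(T)\psi(s/T)^q\,\Omega_T(s)\qquad(s,T>0). \tag{3.8}$$
*Here $\Omega_T$ is a product of at most $q$ factors $\big(\frac{s-x}{s+x}\big)^2$ with $x>0$, and depends only on $\lfloor\log_2T\rfloor$.*

*Proof.* For each real $s_0$, the affine function $e^{-s_0}-g(v')-\nabla g(v')\cdot(x-v')$ is nonnegative on $\{g\le e^{-s_0}\}$. Proposition 3.4, for the model $e^{s_0}g$, therefore applies to
$$h_{s_0}(\tau)=\varphi(s_0+\tau)+e^{-s_0}.$$
By enlarging $k\le C\Delta$, we may use the same $k$ for all $s_0$. Part (i) with $s_0=-1$ and $S=1$ gives the first bound in (3.7), including on the imaginary axis.

We claim that
$$a(T)\ge H^{-1}(1+T)^{-C\Delta}. \tag{3.9}$$
For $T\le1$ this follows from (3.6). By the maximum principle, the first bound in (3.7) extends to the left half-plane with an extra factor $e^{|\tau|}$. For $1\le T\le C\Delta^2$, (3.9) then follows from $\kappa(0)\ge1/2$ and the two-constants theorem in $\{|\tau|<6T\}\setminus[T,3T]$.

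For larger $T$, take $s_0=C'k\log(QT)\le T/2$, with $C'$ a large constant, and use (i) with $S=T-s_0$. The function $e^{\tau/2}\varphi(\tau)/(s_0+2-\tau)^k$ is bounded on $\operatorname{Re}\tau\le s_0+1$. The maximum principle at $\tau=1$ gives
$$c\le e^{s_0/2}(CQT^2)^k\big(a(T)+e^{-s_0}\big).$$
Hence $a(T)\ge e^{-s_0}$, which proves (3.9).

For $T<1$, the second bound in (3.7) follows from the first. For $T\ge1$, put $x=\min\{\operatorname{Re}\tau,T\}$ and use (i) with $s_0=x/2-1$ and $S=T-s_0$. The extra term $e^{-s_0}$ is absorbed by (3.9), since $T\le N(\tau,T)x$ and $x^{C\Delta}e^{-x/2}\le H$.

To prove (3.8), put $j_0=\lfloor\log_2T\rfloor$. Call an integer $j$ *bad* if
$$\min_{[2^j,2^{j+1}]}\kappa<e^{-C_*\Delta^2}\,2^{-C_*\Delta|j-j_0|}\,a(2^j),$$
where $C_*$ is a large absolute constant. We show that only $O(\Delta^2)$ integers are bad. No negative integer is bad, and only $O(\Delta)$ others have $2^j<(\log d)^2$. So consider $j$ with $2^j\ge(\log d)^2$.

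Use (iii) with $s_0=2^{j-1}$. By (3.9), the term $e^{-s_0}$ is negligible, and the minimum above is at least $d^{-C}a(2^j)$. Thus a bad $j$ has $|j-j_0|\le C\log d$. Divide these integers into $O(\Delta)$ classes $D\le|j-j_0|+1<2D$, with $D$ dyadic.

Suppose one class contains $k$ bad integers $j_1<\dots<j_k$ of equal parity. Let $t_i$ be the corresponding minimizers. Apply (ii) with $s_0=2^{j_1-1}$ to the nodes $t_i-s_0$. This gives
$$a(2^{j_1+1})\le H2^{C\Delta D}\big(\max_i\kappa(t_i)+e^{-s_0}\big).$$
Since $D\le C\log d$ and $2^{j_1}\ge(\log d)^2$, (3.9) again absorbs $e^{-s_0}$. Also $a(2^{j_i})\le H2^{C\Delta D}a(2^{j_1+1})$ by (3.7). For large $C_*$, some $j_i$ is therefore not bad, a contradiction. This proves the count.

For each bad $j$, we have $|\kappa|\le Ha(2^j)$ on the disc with centre $2^{j+1}$ and radius $\frac32 2^j$, and $\kappa$ attains $a(2^j)$ on $[2^j,3\cdot2^j]$. By Jensen's formula, it has $O(\Delta^2)$ zeros $z_i$ in the concentric disc of radius $\frac54 2^j$. Dividing them out and using Harnack's inequality gives
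$$\kappa(s)\ge H^{-1}a(2^j)\prod_i\Big(\frac{s-\operatorname{Re}z_i}{s+\operatorname{Re}z_i}\Big)^2\qquad(2^j\le s\le2^{j+1}).$$
Let $\Omega_T$ be the product of these $O(\Delta^4)$ factors over all bad $j$. Each factor is at most $1$ on $(0,\infty)$. Since $a(2^j)\ge H^{-1}2^{-C\Delta|j-j_0|}a(T)$, (3.8) follows on every dyadic interval. □

**Lemma 3.6.** *Let $\hat\kappa$ be holomorphic on $\operatorname{Re}\tau>0$, with $|\hat\kappa-\kappa|\le\inf_Ta(T)$ there. Suppose it is real and at least $\kappa/2$ on $(0,\infty)$. Then*
$$\hat\kappa(s)=\int_0^\infty P_w(s)e^{-ws}\,dw\qquad(s>0), \tag{3.10}$$
*where the polynomials $P_w$ have degree at most $Cq$, are nonnegative on $[0,\infty)$, and are divisible by $s^{2q}$.*

*Proof.* Put $\varepsilon=e^{-q}/16$ and
$$\tilde\kappa(\tau)=\hat\kappa(\tau)-\varepsilon\int_0^\infty a(T)\psi(\tau/T)^{2q}\Omega_T(\tau)\frac{dT}T.$$
By (3.8), $\tilde\kappa\ge0$ on $(0,\infty)$. On the right half-plane, $|\Omega_T|\le1$ and $|\psi(\tau)|\le4\min\{|\tau|,1/|\tau|\}$. Hence (3.7) gives $|\tilde\kappa(\tau)|\le(CN(\tau,T))^qa(T)$.

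Let $\nu=C_2q$, with $C_2$ a large integer, and put $I=\int_0^\infty\psi(T)^{\nu+q+1}dT/T\ge c/\nu$. Then $I\hat\kappa(s)$ is the integral, against $dT/T$, of
$$\psi(s/T)^{\nu+q+1}\tilde\kappa(s)+I\varepsilon a(T)\psi(s/T)^{2q}\Omega_T(s). \tag{3.11}$$
By Tonelli's theorem, it suffices to represent (3.11) in the form (3.10). Rescale so that $T=1$ and $a(T)=1$.

Put $\Omega=\Omega_T(1-\psi)^q$, and write
$$\psi^{q+1}\tilde\kappa/\Omega=Y+G,$$
where $Y$ is the sum of the principal parts at the zeros of $\Omega$. For $\pi/16\le|\arg\tau|<\pi/2$ we have $|\Omega|\ge C^{-q}$. The Cauchy integral over the rays $\arg\tau=\pm\pi/16$ therefore gives $|Y|\le C^q$ for $|\arg\tau|\ge\pi/8$. By the maximum principle, $|G|\le C^q$ for $|\arg\tau|\le\pi/8$. On the whole half-plane we obtain
$$|G(\tau)|\le C^q(1+1/\operatorname{Re}\tau)^q.$$

Let $\phi$ and $b$ be the inverse Laplace transforms of $(1+s)^{-2\nu}G(s)$ and of
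$$\mathcal B(s)=(1+s)^{-2\nu}(1+1/s)^{q+1},$$
respectively. Integration over $\operatorname{Re}\tau=\sigma>0$ gives $|\phi(w)|\le C^q\sigma e^{w\sigma}\mathcal B(\sigma)$.

The function $b$ is log-concave, being a convolution of log-concave functions. Given $w>0$, choose $\sigma$ so that the probability density $b(x)e^{-\sigma x}/\mathcal B(\sigma)$ has mean $w$. Then $w=-\mathcal B'(\sigma)/\mathcal B(\sigma)\le2\nu/\sigma$. A density on $(0,\infty)$ with mean $w$ has entropy at most $\log(ew)$. By Jensen's inequality, our log-concave density is thus at least $1/(ew)$ at $w$. It follows that $|\phi|\le C^q\nu b$.

Put $Z=C^q\nu\,\Omega\psi^\nu(1+1/s)^{q+1}$, with $C$ large and independent of $C_2$. The reciprocal of a nonempty product of factors $s+x$, $x>0$, is the Laplace transform of a nonnegative function. Hence $\psi^\nu\Omega G+Z$ has the form (3.10).

What remains of (3.11) is the rational function
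$$\psi^\nu\Omega Y-Z+I\varepsilon\psi^{2q}\Omega_T.$$
Its poles are negative, and its numerator has degree $O(q)$ and is divisible by $s^{2q}$. So it too has the form (3.10), provided it is nonnegative on $(0,\infty)$. There $\psi^\nu\Omega Y\ge-\psi^\nu\Omega G\ge-Z$. Moreover, $1+1/s\le4/\psi$ and
$$(1-\psi)^q\psi^{\nu-3q-1}\le(C_2-4)^{-q}.$$
Thus $2Z\le I\varepsilon\psi^{2q}\Omega_T$ for a large absolute $C_2$, as required. □

A real function $M$ on an interval, or on its rational points, is *$m$-positive* if $(M(e_i+e_j))\succeq0$ whenever $2e_1,\dots,2e_m$ lie in its domain. We write $M(\sum c_e\rho^e)=\sum c_eM(e)$.

**Proposition 3.7.** *Let $m\ge C\Delta^4$. Let $g$ be a model and $g(v)=g(v')=1$. Put $\kappa_0=1+\rho$ if $v\ne v'$, and $\kappa_0=(1-\sqrt\rho)^2$ if $v=v'$. There is $\varepsilon>0$ such that*
$$M\big(D_g(\rho^Wv,v')\big)\ge\varepsilon M(\kappa_0)$$
*for every $m$-positive $M$ on $[0,1]\cap\mathbb Q$.*

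*Proof.* Homogeneity gives $\nabla^2g(v)Wv=(I-W)\nabla g(v)\ne0$. Therefore
$$\sum_iw_i(1-w_i)v_i\partial_ig(v)=Wv\cdot\nabla^2g(v)Wv>0. \tag{3.12}$$
Thus $\kappa=D_g(\rho^Wv,v')$ is positive for $\rho\ge0$, except for a zero of order exactly two at $\rho=1$ when $v=v'$. Put $\rho=e^{-s}$ and normalize as in (3.6). This multiplies $M$ by an exponential, which preserves $m$-positivity. For small $\varepsilon$, the function $\hat\kappa=\kappa-\varepsilon\kappa_0$ is at least $\kappa/2$ on $\mathbb R$, and Lemma 3.6 applies. We must prove $M(\hat\kappa)\ge0$.

The function $M$ is nonnegative and convex. It extends continuously to $(0,1)$, and its endpoint limits are at most $M(0)$ and $M(1)$. Both extreme coefficients of $\hat\kappa$ are positive, so we may replace these values by the limits. By an affine change of argument close to the identity, mollification and passage to the limit, we may assume that $M$ is smooth and $m$-positive near $[0,1]$.

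Now $M$ acts on Laplace transforms of distributions supported in $[0,1]$, and
$$M\Big(\sum_ip_i(s)e^{-e_is}\Big)\ge0\quad\text{if the sum is nonnegative on $\mathbb R$ and }\sum_i(\deg p_i+1)\le2m-2. \tag{3.13}$$
To see this, add a small multiple of $e^{hs}+e^{-(1+h)s}$, with $h>0$ small and rational. Approximate the $e_i$ by rationals, and $s$ by $(1-e^{-\eta s})/\eta$ with $\eta$ rational. Sufficiently close approximations remain nonnegative. Apply Lemma 2.2 and pass to the limit.

Let $q_1=Cq$ bound the degrees in (3.10). Put $R=C_3q_1$ and $w_*=q/(2R)$, and let $\pi(w)$ be the mean of $P_w$ on $[R,2R]$. Chebyshev's inequality for $P_w/s^{2q}$ gives, for $s\le0$,
$$|P_w(s)|\le C^{q_1}\max\{(|s|/R)^{2q},(|s|/R)^{q_1}\}\,\pi(w)\le e^{-3q}e^{|s|/2}\pi(w), \tag{3.14}$$
if $C_3$ is a large absolute constant. In particular, $w_*\le1/2$ is an absolute constant. By (3.10) and (3.7),
$$\Pi:=\int_0^{w_*}\pi(w)\,dw\le e^{q}\max_{[R,2R]}\kappa\le e^{2q}.$$

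Consider the entire function
$$E(s)=\hat\kappa(s)-\int_0^{w_*}P_w(s)e^{-ws}dw.$$
It is nonnegative for $s>0$ by (3.10). It is at least $e^{|s|}/5$ for $s\le0$ by (3.6) and (3.14).

By uniqueness of Laplace transforms in (3.10), the distribution corresponding to $E$ vanishes on $(-\infty,w_*)$. On $(w_*,\infty)$ it agrees with that of $\hat\kappa$. Hence $E$ is $e^{-w_*s}$ times a polynomial of degree at most $q_1$, plus the terms of $\hat\kappa$ with exponent above $w_*$. There are at most $1/w_*$ such terms, because their exponents are reciprocals of integers.

If $\Pi=0$, apply (3.13) to $\hat\kappa=E$. Otherwise,
$$\hat\kappa=\int_0^{w_*}\Big(P_w(s)e^{-ws}+\frac{\pi(w)}\Pi E(s)\Big)dw.$$
Each integrand has $O(q)$ terms and, by (3.14), is nonnegative on all of $\mathbb R$. So (3.13) gives $M(\hat\kappa)\ge0$. □

We also need an infinitesimal form. If $L$ is $m$-positive and $\kappa=D_g(\rho^Wv,v)$ with $g(v)=1$, then, in the notation of Section 2,
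$$L\kappa\gtrsim V. \tag{3.15}$$
If $V=0$, this follows from (2.2). Otherwise let $A(e)$ be the residue of $L(\rho^e-1-e(\rho-1))/V$. The matrices $(A(e_i+e_j))$ of order $m$ are positive semidefinite on vectors with sum zero. By the Schur product theorem, $\exp(tA)$ is $m$-positive for $t\ge0$. Apply Proposition 3.7 to it and differentiate at $t=0$. This gives $A(\kappa)\ge\varepsilon A(\kappa_0)=\varepsilon$, which proves (3.15).

### 3.3. Exact representations

Fix $m\ge4$ as in Proposition 3.7, and an $m$-positive $L$. From now on, $c$ and $C$ are positive real numbers that may depend on all the data.

A Nash germ $g(\theta,u)$ at $0\in\mathbb R^\nu\times\mathbb R^k$ is *admissible* if it is convex in $u$ and $D_{g(0,\cdot)}(u,0)\ge c|u|^d$. Lemma 2.4(a) assigns to it a model $g_0$ with orders $m_i$. For infinitesimal $(\theta,u)$ and $(\theta',u')$, put $\xi=g_u$ and
$$\mathcal D_g=g-g'-g_\theta\cdot\delta\theta-\xi'\cdot\delta u.$$
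A prime on a function means evaluation at the primed point. Without parameters, $\mathcal D_g=D_g(u,u')$.

An admissible germ is *flat* if $g=\sum_{|\alpha|\ge2}a_\alpha(\theta)u^\alpha$ and $g_{uu}(0)=0$. Then all $w_i\le1/4$. Call $\alpha$ *low* if $|\alpha|\ge2$ and $\mu_\alpha:=1-w\cdot\alpha>0$. We normalize flat germs in two steps.

*The variables $u$.* Let $\mathcal U$ be the group of affine maps $\mathrm{id}+X$ in which each $X_i$ is a combination of $1$ and the $u_j$ with $w_j<w_i$. The polynomial $X\cdot\nabla g_0$ consists of low monomials. It is nonzero if $X\ne0$, since otherwise a nonconstant polynomial flow would preserve the compact level sets of $g_0$.

In the span of the low monomials, fix a weight-graded complement $\mathcal N$ to the space of all $X\cdot\nabla g_0$. Comparing the terms of highest weight below $1$ shows that
$$U\in\mathcal U,\quad g_0\circ U\in g_0+\mathcal N+\{\text{affine functions}\}\quad\Longrightarrow\quad U=\mathrm{id}. \tag{3.16}$$
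By the implicit function theorem, there is a Nash map $U(\theta)\in\mathcal U$ with $U(0)=\mathrm{id}$ such that the low part of $g(\theta,U(\theta)u)$ lies in $\mathcal N$. Indeed, modulo $\mathcal N$, the derivative in $X$ is triangular for the grading, with bijective diagonal $X\mapsto X\cdot\nabla g_0$. Make this substitution and remove the terms affine in $u$.

*The parameters $\theta$.* Let $\mathcal F_1$ be the family of pairs $(a_\alpha,\mu_\alpha)$ with $\alpha$ low. Given a family $\mathcal F_j$ of pairs whose germs depend on $\theta_j,\dots,\theta_\nu$, put
$$e_j=\min\{\operatorname{ord}(a)/\mu:(a,\mu)\in\mathcal F_j\}.$$
If $e_j=\infty$, set all later entries to $\infty$ and stop. Otherwise choose a minimizing pair $(a,\mu)$ and put $o_j=\operatorname{ord}a$. Change the coordinates $\theta_j,\dots,\theta_\nu$ so that
$$\partial_{\theta_j}^{\,o_j-1}a=\theta_j\cdot\text{unit}. \tag{3.17}$$
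For every $(a,\mu)\in\mathcal F_j$ and $0\le i<\mu e_j$, put the coefficient of $\theta_j^i$ in $a$ into $\mathcal F_{j+1}$, paired with $\mu-i/e_j$.

We obtain $0<e_1\le\dots\le e_\nu$. Each $e_j$ lies in a well-ordered set determined by $w$ and its predecessors. So, for fixed $w$ and $\nu$, the possible sequences are well ordered lexicographically. We call the resulting germ *prepared*, with *index* $(e_j)$; independence of the choices is not needed.

Give $\theta_j$ the weight $\omega_j=1/e_j$. Backward induction on $j$ shows that each low $a_\alpha$ has weighted order at least $\mu_\alpha$. Let $N$ be an even common denominator of the weights. Then
$$G(s,t,v)=s^{-N}g(s^{N\omega}t,s^{NW}v)$$
is Nash, and convex in $v$, near every point with $s=0$ and with $t_j=0$ whenever $\omega_j=0$.

**Lemma 3.8.** *Let $g$ be prepared.*

*(a) All $\omega_j<1/2$.*

*(b) If $\bar v\ne0$, the germ of $G$ at $(0,0,\bar v)$ is admissible and has a smaller sum of orders.*

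*(c) Let $\bar t$ be supported on $\{i:\omega_i>0\}$, with first nonzero coordinate $\bar t_j=\pm1$. For any $\bar v$, the germ of $G|_{t_j=\bar t_j}$ at $(0,\bar t,\bar v)$ is admissible. Either its sum of orders is smaller, or it is flat with the same model and can be prepared with a smaller index.*

*Proof.* (a) Suppose $\omega_1\ge1/2$, and give all parameters the weight $\omega_1$. The part of $g$ of weight $1$ is then $g_0(u)+\sum\theta_jh_j(u)$, where the $h_j$ have no affine terms and are not all zero. This polynomial is convex in $u$ for every $\theta\in\mathbb R^\nu$. That forces all $\nabla^2h_j=0$, a contradiction.

For (b) and (c), take $\bar t=0$ in case (b). The polynomial $P=G(0,\bar t,\cdot)$ lies in $g_0+\mathcal N$. It is convex and coercive, so it is affine on no line. Its degree along any direction in the span of the first $i$ coordinate vectors is at most $m_i$. Counting dimensions in the flag of Lemma 2.4(a) shows that its orders at $\bar v$ satisfy $m_i'\le m_i$. In particular, the germ is admissible. In (b), (3.12) gives $m_1'=2<m_1$.

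In (c), suppose all $m_i'=m_i$. Then the flag at $\bar v$ is complementary to the coordinate flag, so adapted coordinates centred at $\bar v$ are given by some $U\in\mathcal U$. Modulo affine terms, $P\circ U$ has weighted order at least $1$. It also equals $g_0$ plus terms of lower weight. Hence it is $g_0$ modulo affine terms. By (3.16) applied to $U^{-1}$, we get $\bar v=0$ and $P=g_0$. The new germ is therefore flat, has $\nu$ parameters, and has its low part in $\mathcal N$.

Its low coefficients are the restrictions of the transforms $\hat a=s^{-N\mu}a(s^{N\omega}t)$. Run the parameter construction on them. At a step $i<j$, relation (3.17) transforms into the same relation for $\hat a$ and $t_i$. So either the new $e_i$ is smaller and we are done, or we can make the same choice and obtain the transform of $\mathcal F_{i+1}$.

If step $j$ is reached, (3.17) and $\bar t_j\ne0$ give $\operatorname{ord}\hat a<o_j$ at $(0,\bar t)$. Restriction to $t_j=\bar t_j$ preserves this order, because
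$$\hat a(\vartheta^{-1}s,\vartheta^{N\omega}t)=\vartheta^{N\mu}\hat a(s,t)$$
and these orbits are transverse to the slice. Hence the new $e_j$ is smaller. □

**Proposition 3.9.** *If $g$ is admissible and $g_{\theta\theta}(0)\prec0$ (a vacuous condition when $\nu=0$), then*
$$L\mathcal D_g\ge c(\|\delta\theta\|^2+\|\delta\xi\|^2).$$

*Proof.* Write $\sigma=\|\delta\theta\|^2$. We use lexicographic induction on $(k,\sum m_i)$, for all $\nu$ at once. Applied to $g-C|\theta|^2$, the assertion gives
$$L\mathcal D_g\ge c\|\delta\xi\|^2-C\sigma \tag{3.18}$$
for any admissible germ with the same $k$ and orders.

*Step 1: reduction to prepared germs.* The case $k=0$ is Taylor's formula. Subtract the affine part of $g$, which changes nothing.

If $g_{uu}(0)\ne0$, we may assume $g_{u_1u_1}(0)>0$. Introduce the parameter $\zeta=\xi_1$ and the local partial Legendre transform
$$\tilde g(\theta,\zeta,u_2,\dots,u_k)=\min_{u_1}(g-\zeta u_1).$$
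It is admissible, and direct substitution gives $\mathcal D_{\tilde g}=\mathcal D_g$. Its parameter Hessian is the negative definite form
$$(a,b)\mapsto g_{\theta\theta}[a,a]-(g_{\theta u_1}\cdot a-b)^2/g_{u_1u_1}.$$
So induction on $k$ applies.

If $g_{uu}(0)=0$, write $g=a(\theta)+b(\theta)\cdot u+g_1$ with $g_1$ flat. Taylor's formula gives $L\mathcal D_a\ge c\sigma$, $L\mathcal D_{b\cdot u}=o(\sigma)$ and $\|\delta b\|^2\lesssim\sigma$. It therefore suffices to prove, for flat germs, that
$$L\mathcal D_g\ge A\|\delta\xi\|^2-\varepsilon\sigma\qquad\text{for all real }A,\varepsilon>0. \tag{3.19}$$

This statement is unaffected by preparation. Indeed, under the substitutions $\theta=\theta(\tilde\theta)$ and $u=U(\tilde\theta)\tilde u$, the kernel changes by
$$-\delta\xi\cdot(\partial u/\partial\tilde\theta)\,\delta\tilde\theta$$
plus infinitesimal multiples of elements of $\mathfrak J^2$. The affine terms that are then removed have $a=O(|\theta|^3)$ and $b=O(|\theta|^2)$. Altogether, $L\mathcal D_g$ changes by $O(\sqrt\sigma\|\delta\xi\|)+o(\sigma)$, and $\|\delta\xi\|$ changes by $o(\|\delta\xi\|+\sqrt\sigma)$.

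We prove (3.19) for prepared germs by a further induction on the index. Thus (3.18) is available for all the germs in Lemma 3.8(b) and (c).

*Step 2: rough bounds.* For $\omega_j>0$, put
$$T_j=L|\theta_j|^{1/\omega_j}+|\theta_j'|^{1/\omega_j},\qquad\text{and let}\quad S=\sum_jT_j+Lg_0(u)+g_0(u').$$
All terms of $g$ have weight at least $1$, and all variables have weight below $1/2$. Hence (2.1) and $L(r^e)\le(Lr)^e$ give
$$\|\delta\xi\|^2=o(S),\qquad L(g_\theta\cdot\delta\theta)=o(S+\sigma),\qquad L\mathcal D_g=O(S)+o(\sigma).$$
This proves (3.19) if $S=o(\sigma)$. Assume from now on that $S>0$ and $\sigma\lesssim S$. Then (3.19) also follows whenever $L\mathcal D_g\gtrsim S$.

*Step 3: rescaling.* Suppose that $r,r'$ are positive infinitesimals and
$$s=r^{1/N},\qquad\theta=r^\omega t,\qquad u=r^Wv,$$
with $t,v$ bounded, and likewise for the primed variables. Use $\rho,z,\lambda,V$ as in Section 2, and put $\Xi=G_v$. We have
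$$\delta s=s'\lambda,\qquad\delta t_j=r'^{-\omega_j}\delta\theta_j-t_j(\rho^{\omega_j}-1),\qquad\xi_i=r^{1-w_i}\Xi_i.$$
By (2.1) and (2.3),
$$\begin{gathered}\|\delta s\|^2=o(V),\qquad\|\delta t\|^2=o(\sigma/r'+V)+O(|\bar t|^2V),\\ \|\delta\xi\|^2=o\big(r'(V+\|\delta\Xi\|^2)\big).\end{gathered} \tag{3.20}$$

Suppose also that $(t,v)$ and $(t',v')$ have equal residues. Substitution gives the exact identity
$$\frac{\mathcal D_g}{r'}=\mathcal D_G+\Gamma+G_s\delta s-\sum_jG_{t_j}(\rho^{1-\omega_j}-1)\delta t_j+\sum_i(\rho^{w_i}-1)v_i\delta\Xi_i,$$
where
$$\Gamma=(\rho-1)G-\sum_jt_jG_{t_j}(\rho-\rho^{1-\omega_j})-\sum_iv_i\Xi_i(\rho^{w_i}-1).$$
As a polynomial in $z$, $\Gamma$ vanishes at $z=1$. By Euler's relation for $G$, its derivative there is $-sG_s$. Since $\delta s=s\lambda-s'\lambda^2$, the sum $\Gamma+G_s\delta s$ is $\lambda^2$ times a polynomial of degree at most $N-2$ with bounded coefficients. Let $\bar\Gamma$ be obtained from $\Gamma$ by taking residues of the coefficients. Then $L\bar\Gamma=O(V)$, and (2.1) and (2.2) give
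$$\frac{L\mathcal D_g}{r'}=L\mathcal D_G+L\bar\Gamma+NL\Big(\lambda\sum_iw_i\bar v_i\delta\Xi_i\Big)+O(\sqrt V\|\delta t\|)+o(V+\|\delta\Xi\|^2). \tag{3.21}$$
By (3.20), it is enough to show that
$$L\mathcal D_g/r'\ge c(V+\|\delta\Xi\|^2)-o(\sigma/r'). \tag{3.22}$$

*Step 4: some $T_j\gtrsim S$.* Take the least such $j$. The elements $\theta_j,\theta_j'$ are nonzero and have the same sign. Otherwise $\sigma\ge L\theta_j^2+\theta_j'^2$, which would give $T_j=o(\sigma)$.

Put $r=|\theta_j|^{1/\omega_j}$ and $r'=|\theta_j'|^{1/\omega_j}$. By (2.3), $r'V=o(\sigma)$. Since $Lr\lesssim r'(1+V)$, we get $r'\asymp S$, $V=o(1)$, and $L\rho^e=1+o(1)$ for rational $e\in[0,1]$. By the definition of $S$, all of $t,v,t',v'$ are bounded. By (3.20), $\bar t=\bar t'$, and its first nonzero coordinate is $\bar t_j=\pm1$.

If $\bar v\ne\bar v'$, then $L\mathcal D_g/r'$ has residue $D_{G(0,\bar t,\cdot)}(\bar v,\bar v')>0$, and we are done. If $\bar v=\bar v'$, apply (3.18) to the germ in Lemma 3.8(c), noting that $\delta t_j=0$. All of $V$, $\|\delta s\|^2$ and $\|\delta t\|^2$ are $o(\sigma/r')$. So (3.21) gives (3.22).

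*Step 5: all $T_j=o(S)$.* Put $r=g_0(u)$ and $r'=g_0(u')$. If $Lr\gtrsim S$, then $t$ is infinitesimal. If $r'\gtrsim S$, then $t'$ is infinitesimal.

If $r'=o(S)$, then $L\mathcal D_g=Lr+o(S)\gtrsim S$. If $Lr=o(S)$, then $L\mathcal D_g=r'D_{g_0}(0,\bar v')+o(S)\gtrsim S$.

There remains the case $Lr\asymp r'\asymp S$. Here $g_0(\bar v)=g_0(\bar v')=1$, and the residues $M(e)$ of $L\rho^e$ form an $m$-positive function with $M(0)=1$. If $\bar v\ne\bar v'$, then $L\mathcal D_g/r'$ has residue $M(D_{g_0}(\rho^W\bar v,\bar v'))$. This is positive by Proposition 3.7.

Suppose $\bar v=\bar v'$. Replacing $r$ by $\vartheta r$ multiplies $\Xi_i$ by $\vartheta^{w_i-1}$. By (3.12) and the intermediate value theorem, some $\vartheta=1+o(1)$ makes $\sum w_i\bar v_i\Xi_i=1$. Adjust $r'$ in the same way. The third term on the right of (3.21) then vanishes.

Moreover, $\bar\Gamma=D_{g_0}(\rho^W\bar v,\bar v)$, so $L\bar\Gamma\gtrsim V$ by (3.15). Since $\bar t=0$, (3.20) gives $\|\delta s\|^2+\|\delta t\|^2=o(V+\sigma/r')$. Apply (3.18) to the germ in Lemma 3.8(b). Then (3.21) gives (3.22). □

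**Theorem 3.10.** *There is an absolute constant $C_0$ such that, for all $n\ge1$ and $d\ge3$, every convex polynomial $f$ on $\mathbb R^n$ of degree at most $d$ satisfies*
$$\operatorname{sxdeg}(\operatorname{epi}f)\le m(d):=\lceil C_0(1+\log\log d)^4\rceil.$$

*Proof.* It suffices to treat large $d$. Subtract the tangent at $0$, so that $f\ge0$. If $f$ vanishes on a line through $0$, convexity makes it constant on all parallel lines. Factor out these directions. By Lemma 2.4(b), $f$ is now a model $g_0$ plus terms of lower weight.

By Lemma 2.5, we must show that $LD_f(x,x')\ge0$ for $x\in R_1^n$ and $x'=Lx$. If $x$ is bounded, then $\bar x=\bar x'$. Apply Proposition 3.9, without parameters, at this point.

If $x$ is unbounded, put $r=g_0(x)$ and $r'=g_0(x')$. Then $Lr$ is infinite, and $r'\lesssim Lr$ because $|x_i'|\lesssim(Lr)^{w_i}$. If $r'=o(Lr)$, then $Lf(x)-f(x')=(1+o(1))Lr>0$. Otherwise put
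$$s=r^{-1/N},\qquad x=r^Wv,\qquad G(s,v)=s^Nf(s^{-NW}v).$$
The polynomial $G$ is convex in $v$, and $G(0,\cdot)=g_0$. We repeat the last case of Step 5.

Distinct residues $\bar v,\bar v'$ are handled by Proposition 3.7. For equal residues, we now have $\delta s=-s\lambda$, and the derivative of $\Gamma$ at $z=1$ is $sG_s$. Thus (3.21) holds with the $t$-terms absent, and $\|\delta s\|^2=o(V)$. After the same adjustment of $r$ and $r'$, (3.15) and (3.18) give $LD_f(x,x')\ge0$. □

### 3.4. The $\epsilon$-constraint method

For the objectives in (1.1), with $d\ge3$, put
$$\mathcal E=\{(x,t)\in\mathbb R^n\times\mathbb R^p:f_k(x)\le t_k,\ k=1,\dots,p\}.$$
Let $\mathcal E^+$ be the cone of affine functions that are nonnegative on $\mathcal E$. By Theorem 3.10 and Lemma 2.1, both sets have lifted descriptions with blocks of order at most $m(d)$. Fix such descriptions; they depend only on $f_1,\dots,f_p$. The following problems are then SDPs:
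$$\inf\{t_j:(x,t)\in\mathcal E,\ F(x)\succeq0,\ t_k\le\epsilon_k\ (k\ne j)\}, \tag{3.23}$$
$$\sup_{\gamma,\ \mu\ge0,\ Z\succeq0}\Big\{\gamma:\ t_j+\sum_{k\ne j}\mu_k(t_k-\epsilon_k)-\langle Z,F(x)\rangle-\gamma\in\mathcal E^+\Big\}. \tag{3.24}$$
All their blocks, except $F(x)$ and $Z$, have order at most $m(d)$.

**Theorem 3.11.** *Let $f_1,\dots,f_p$ be convex polynomials of degree at most $d$.*

*(a) Problems (1.2) and (3.23) have the same value. The minimizers of (1.2) are exactly the $x$-components of the minimizers of (3.23).*

*(b) Suppose that this value is finite and that the cone*
$$\mathcal C=\bigcup_{\mu\ge0,\ Z\succeq0}\operatorname{epi}\Big(\sum_{k\ne j}\mu_k(f_k-\epsilon_k)-\langle Z,F\rangle\Big)^*$$
*is closed, as in [9, Assumption 3.2]; the star denotes the convex conjugate. Then (3.24) has the same value and attains it.*

*(c) Let $x^{(0)}\in K$. For $j=1,\dots,p$, suppose that (3.23) with $\epsilon_k=f_k(x^{(j-1)})$ has a minimizer with $x$-component $x^{(j)}$. Then $x^{(p)}$ is efficient.*

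*Proof.* (a) A feasible $x$ extends to a feasible pair by taking $t_k=f_k(x)$. Conversely, a feasible pair has a feasible $x$-component with $f_j(x)\le t_j$.

(b) Let $\gamma$ be the value. The Farkas lemma [9, Lemma 3.1], which requires only convexity, gives $(0,-\gamma)\in\operatorname{epi}f_j^*+\operatorname{cl}\mathcal C$. Since $\mathcal C$ is closed, there are $\mu\ge0$ and $Z\succeq0$ with
$$f_j+\sum_{k\ne j}\mu_k(f_k-\epsilon_k)-\langle Z,F\rangle\ge\gamma\quad\text{on }\mathbb R^n.$$
This is the constraint in (3.24). Weak duality gives the reverse inequality.

(c) No objective increases from $x^{(j-1)}$ to $x^{(j)}$. If $x\in K$ satisfies $f_k(x)\le f_k(x^{(p)})$ for all $k$, then $x$ is feasible at every step. Hence $f_j(x)\ge f_j(x^{(j)})\ge f_j(x^{(p)})$ for all $j$. □

### 3.5. The hybrid method

With the same description of $\mathcal E$, consider the SDP
$$\inf\Big\{\sum_k\lambda_kt_k:(x,t)\in\mathcal E,\ F(x)\succeq0,\ t_k\le f_k(z)\ (k=1,\dots,p)\Big\}. \tag{3.25}$$

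**Theorem 3.12.** *Let $f_1,\dots,f_p$ be convex polynomials of degree at most $d$, and fix $\lambda_1,\dots,\lambda_p>0$. For every $z\in K$, problems (1.3) and (3.25) have the same value. As $z$ ranges over $K$, the $x$-components of the minimizers of (3.25) are exactly the efficient solutions of (1.1).*

*Proof.* The two problems are equivalent as in Theorem 3.11(a). A point dominating a minimizer of (1.3) would be feasible with a smaller value, so every minimizer is efficient. Conversely, if $z$ is efficient, all feasible points of (1.3) have the same objective vector as $z$. Thus $z$ is a minimizer. □

Theorem 3.11(b) carries over with the same proof. One replaces $t_j$ by $\sum\lambda_kt_k$, sets $\epsilon_k=f_k(z)$, and sums over all $k$ in (3.24) and in $\mathcal C$.

## 4. Conclusions

Both scalarizations of (1.1) have exact semidefinite reformulations for arbitrary convex polynomial objectives. Apart from the given LMI, their blocks have order $O((\log\log d)^4)$, independently of the numbers of variables and objectives. A constraint qualification is used only for the statement about the dual.

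The theorem asserts existence. Its proof gives no bound on the number of blocks and no efficient way to construct them, whereas the moment programs of [9] are explicit. We do not claim that the exponent $4$ is optimal.

## References

[1] D. Abramovich, M. Temkin and J. Włodarczyk, *Functorial embedded resolution via weighted blowings up*, Algebra Number Theory **18** (2024).

[2] A. A. Ahmadi and P. A. Parrilo, *A convex polynomial that is not sos-convex*, Math. Program. **135** (2012), 275–292.

[3] G. Averkov, *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM J. Appl. Algebra Geom. **3** (2019), 128–151.

[4] G. Averkov and C. Scheiderer, *Convex hulls of monomial curves, and a sparse positivstellensatz*, arXiv:2303.03826.

[5] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[6] M. Bodirsky, M. Kummer and A. Thom, *Spectrahedral shadows and completely positive maps on real closed fields*, arXiv:2206.06312.

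[7] S. Đurašinović and J. B. Lasserre, *Finite convergence of the Moment-SOS hierarchy under hidden convexity*, arXiv:2603.00284.

[8] J. W. Helton and J. Nie, *Semidefinite representation of convex sets*, Math. Program. **122** (2010), 21–64.

[9] L. Jiao, J. H. Lee, Y. Ogata and T. Tanaka, *Multi-objective optimization problems with SOS-convex polynomials over an LMI constraint*, Taiwanese J. Math. **24** (2020).

[10] J. B. Lasserre, *Convexity in semialgebraic geometry and polynomial optimization*, SIAM J. Optim. **19** (2009), 1995–2014.

[11] J. H. Lee, N. Sisarat and L. Jiao, *Multi-objective convex polynomial optimization and semidefinite programming relaxations*, arXiv:1903.10137.

[12] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[13] C. Scheiderer, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom. **2** (2018), 26–44.

[14] C. Scheiderer, *Second-order cone representation for convex sets in the plane*, arXiv:2004.04196.

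[15] C. Scheiderer, *Smooth hyperbolicity cones are second-order cone representable*, arXiv:2509.17121.

[16] H. Schulz, *Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms*, Indiana Univ. Math. J. **40** (1991), 1267–1275.
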